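# On Lipschitz Encoders in Deep Domain Adaptation: What the Joint Space Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Le et al. bound the loss of transfer learning by a Wasserstein distance with the 0/1 cost, that is, by total variation. They minimize it through a reconstruction problem in a joint space, with the cost replaced by a sigmoid of sharpness $\gamma$. Known equivalences between transport and reconstruction allow encoders of unlimited Lipschitz constant. We determine what the reconstruction problem computes when this constant is at most $L$. For smooth densities in dimension at least two, its value tends to total variation if and only if $L/\gamma\to\infty$. Below this threshold the value follows an exact staircase. If $\gamma^{1/k}\ll L\ll\gamma^{1/(k-1)}$, the limit over bi-Lipschitz encoders is $1-\int\min(p,q)^k/\max(p,q)^{k-1}$, and the limit over Lipschitz encoders is $1-\int p\min(1,q/p)^k$. The lower bounds hold for arbitrary distributions, and a nested construction attains them. As a consequence, the bi-Lipschitz problem can select a transformation whose transfer gap is nearly $2k-1$ times the best available one, and this factor is sharp.

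## 1 Introduction

Deep domain adaptation encodes source and target data in a joint space and matches their distributions there. Le, Nguyen, Ho, Bui and Phung [1] justify this in two steps. Their Theorem 2, which extends [2], bounds the transfer gap of a transformation $H$ by a label term plus $\mathrm{WS}_{c_{0/1}}(\mathbb P^s,H_\#\mathbb P^t)$. Their Theorem 6 rewrites Wasserstein minimization as the minimization of a reconstruction loss over injective encoders. To apply the second result to the first, they train networks with the surrogate cost
$$c_\gamma(x,x')=\tanh(\gamma|x-x'|/2),$$
which tends to $c_{0/1}$ as $\gamma\to\infty$. We ask how far the second step extends to encoders of bounded Lipschitz constant, such as networks with bounded depth and weight norms.

For a fixed continuous cost, existing work gives a positive answer once the constant is unrestricted. The reconstruction identity holds for stochastic encoders [3], and for deterministic and neural encoders [4]. The latter result rests on the equality of the Monge and Kantorovich values [5]. Transport plans can also be approximated by bijections [6] and by diffeomorphisms [7]. The closest work is that of De Pascale, Louet and Santambrogio [8]. They prove that Lipschitz transport maps are dense, and they compute the cost of a gradient penalty for the distance cost in a planar example. Optimal plans for concave costs leave the common mass in place, so they are generally not maps [9]. None of these results says how $L$ must grow with $\gamma$, or what is computed when it grows more slowly.

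Known obstructions have other causes. Those of [10, 11] arise when separated modes or mismatched supports make the distributions hard to match. That of [12] concerns the labels. Ours appears even for two Gaussians that differ by a translation.

In this paper, we find the exact limit of the reconstruction loss for $L=\gamma^\theta$ whenever $1/\theta$ is not an integer. The limit is an explicit divergence that depends on $\theta$ only through $\lceil1/\theta\rceil$, and it does not depend on the dimension. To our knowledge, both the lower bound and the matching construction are new.

The lower bound tracks how fast a length scale can grow under a Lipschitz map, an idea familiar from mixing estimates [13]. The construction uses Moser's method [14]. Its nested stripes resemble those that Burago and Kleiner [15] used for a different purpose.

## 2 Main Results

Let $X\subset\mathbb R^d$ be the source space. As in [1], write the transformation as $H=H^2\circ H^1$, where $H^1$ maps the target space to the joint space and $H^2$ is the decoder. Put $P=\mathbb P^s$ and $Q=H_\#\mathbb P^t$, with densities $p,q$ relative to any common dominating measure. We read $\mathrm{WS}_{c_{0/1}}$ in the Kantorovich sense, so that it equals $\mathrm{TV}(P,Q)=1-\int\min(p,q)$.

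A source encoder $G^1$ is admissible if $G^1_\#\mathbb P^s=H^1_\#\mathbb P^t$. Its reconstruction map $S=H^2\circ G^1$ then satisfies $S_\#P=Q$. The *distortion* of $S$ is the least $L$ such that $|x-y|/L\le|S(x)-S(y)|\le L|x-y|$ for all $x,y$. For $L\ge1$, define
$$V^{\rm Lip}(\gamma,L)=\inf\big\{\mathbb E_P\,c_\gamma(x,S(x)):\ S:X\to X,\ S_\#P=Q,\ \mathrm{Lip}(S)\le L\big\}.$$
Define $V^{\rm bi}(\gamma,L)$ in the same way over maps of distortion at most $L$.

These are the values of the inner problem of [1, Theorem 6] for a fixed $H$. Indeed, suppose that $H^2$ is a bi-Lipschitz bijection from the set of codes onto $X$. Then $G^1\mapsto S$ is a bijection that changes Lipschitz constants by fixed factors, and such factors do not affect our limits.

For integers $j\ge0$, set $f_j=(q/p)^j\mathbf 1_{p\ge q}$ and $g_j=(p/q)^j\mathbf 1_{p<q}$. For $k,l\ge1$, let
$$D_{k,l}(P,Q)=1-\int f_k\,dP-\int g_l\,dQ.$$
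In particular,
$$D_{1,1}=\mathrm{TV},\qquad D_{k,1}=1-\mathbb E_P\min(1,q/p)^k,\qquad D_{k,k}=1-\int\frac{\min(p,q)^k}{\max(p,q)^{k-1}}.$$
All proofs are in the supplementary material.

### 2.1 Gap between reconstruction loss and total variation

We start with an elementary observation about the unsmoothed cost.

**Proposition 1.** *If $S$ is injective and $S_\#P=Q$, then $P(S(x)\ne x)\ge P(p\ne q)$.*

For two distinct Gaussians the right-hand side is $1$, however close they are. Some tolerance in the reconstruction is therefore necessary. To quantify how much, define for Borel $f:X\to[0,1]$
$$\omega(f,t)=\inf\big\{\|f-\varphi\|_{L^1(P+Q)}+t\,\mathrm{Lip}(\varphi):\ \varphi:X\to[0,1]\text{ Lipschitz}\big\}.$$
Lipschitz functions are dense in $L^1(P+Q)$, so $\omega(f,t)\to0$ as $t\to0$.

**Theorem 2.** *Let $P,Q$ be any Borel probability measures on $X$, and let $k,l\ge1$. Let $S:X\to X$ be $L$-Lipschitz, and put $\eta=\mathrm{TV}(S_\#P,Q)$. If $l\ge2$, assume also that $|x-y|\le L'|S(x)-S(y)|$ for all $x,y$. Then, for every $r>0$,*
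$$P(|S(x)-x|>r)\ \ge\ D_{k,l}-(k+l-1)\eta-\sum_{j=0}^{k-1}\omega(f_j,L^jr)-\sum_{j=1}^{l-1}\omega(g_j,L'^{\,j}r).$$

**Remark 3.** Along an orbit $x,S(x),S(S(x)),\dots$, the step length grows by a factor of at most $L$ at each step. Surplus mass that starts next to well-reconstructed points thus needs about $k$ steps to leave the region $p>q$ when $L^kr\approx1$. Each step displaces further mass. The case $l=1$ applies to any Lipschitz encoder and decoder, with a joint space of any dimension.

### 2.2 Optimization over Lipschitz encoders

To show that Theorem 2 is exact, we use the following assumption.

**(A.1)** $X$ is open and convex, $d\ge2$, and $p,q$ are smooth positive Lebesgue densities. Some orientation-preserving, bi-Lipschitz, smooth diffeomorphism $S_0$ of $X$ transports $P$ to $Q$.

It holds for any two nondegenerate Gaussians. By the Knothe–Rosenblatt map, it also holds on a cube when $p,q$ are smooth and positive on its closure.

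**Theorem 4.** *Assume (A.1), and fix $k\ge1$ and $\delta>0$. There is a constant $C$ such that, for all large $n$, there exist:*

*(i) a homeomorphism $S$ of $X$ with $S_\#P=Q$, distortion at most $Cn$, and*
$$P(|S(x)-x|>Cn^{-k})\le D_{k,k}+\delta;$$

*(ii) a $Cn$-Lipschitz map $S:X\to X$ with $S_\#P=Q$ and*
$$P(|S(x)-x|>Cn^{-k})\le D_{k,1}+\delta.$$

Theorems 2 and 4 give our main result.

**Theorem 5.** *Assume (A.1). Let $k\ge1$, and let $L=L(\gamma)$ satisfy $L^{k-1}/\gamma\to0$ and $L^k/\gamma\to\infty$ as $\gamma\to\infty$. Then*
$$V^{\rm Lip}(\gamma,L)\to D_{k,1}(P,Q),\qquad V^{\rm bi}(\gamma,L)\to D_{k,k}(P,Q).$$
*The limits are the same if the constraint $S_\#P=Q$ is replaced by the penalty $\alpha\,\mathrm{TV}(S_\#P,Q)$ with $\alpha\ge2k-1$.*

**Corollary 6.** *Assume (A.1) and $P\ne Q$. Each of $V^{\rm Lip}$ and $V^{\rm bi}$ tends to $\mathrm{TV}(P,Q)$ if and only if $L/\gamma\to\infty$. If $L=\gamma^{o(1)}$, then $\liminf V^{\rm Lip}\ge P(p>q)$ and $\liminf V^{\rm bi}\ge P(p\ne q)$.*

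The change in value also changes which transformation is learned. Put
$$\Psi_k(t)=1-\frac{(1-t)^k}{(1+t)^{k-1}}.$$
Then $\Psi_k(t)\le(2k-1)t$, and $\Psi_k(t)/t\to2k-1$ as $t\to0$. Recall from [1] the transfer gap $\Delta R=|R^t(h\circ H)-R^s(h)|$ of a source hypothesis $h$.

**Corollary 7.** *Let $L$ and $k$ be as in Theorem 5. Let $\hat H$ minimize $V^{\rm bi}(\gamma,L)$ over a finite family of transformations, each satisfying (A.1).*

*(i) If some member has $\mathrm{TV}(\mathbb P^s,H_\#\mathbb P^t)\le t$, then $\mathrm{TV}(\mathbb P^s,\hat H_\#\mathbb P^t)\le\Psi_k(t)$ for all large $\gamma$.*

*(ii) For all $t\in(0,1)$ and $\varepsilon>0$, there are two domains and a family of two transformations, both with zero label term, with the following property for the 0/1 loss. One member has $\sup_h\Delta R\le t$, while $\hat H$ has $\sup_h\Delta R\ge\Psi_k(t)-\varepsilon$ for all large $\gamma$.*

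**Further discussion.** Suppose the encoder has $T$ layers, each with Lipschitz constant at most a fixed $\lambda>1$, and the decoder is fixed and Lipschitz. By Corollary 6, recovering total variation requires $T-\log_\lambda\gamma\to\infty$.

A Jensen–Shannon penalty in the joint space does not remove the obstruction. Pinsker's inequality and data processing give $\mathrm{JS}\ge\eta^2/2$. The penalty $\alpha\,\mathrm{JS}$ can therefore lower the limits by at most $(2k-1)^2/(2\alpha)$.

Our results concern transformations that do not match the domains exactly. If $Q=P$, all these values are zero. We do not identify the limit at the transitions $L^k\asymp\gamma$. For injective $L$-Lipschitz encoders with no bound on the inverse, the value lies between $V^{\rm Lip}$ and $V^{\rm bi}$. The threshold of Corollary 6 is thus exact for that class too, but we do not determine its value below the threshold.

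## 3 Example

Let $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(ae_1,I_d)$ with $a>0$ and $d\ge2$. Completing the square gives $D_{k,l}=1-m_k-m_l$, where
$$m_k=e^{k(k-1)a^2/2}\,\Phi\big(-(k-\tfrac12)a\big)$$
and $\Phi$ is the standard normal distribution function. For $a=0.1$ and $L=\gamma^\theta$, the limits are as follows.

| | $\theta>1$ | $\frac12<\theta<1$ | $\frac13<\theta<\frac12$ | $\frac14<\theta<\frac13$ | $\theta\downarrow0$ |
|---|---|---|---|---|---|
| Lipschitz | 0.040 | 0.075 | 0.106 | 0.134 | 0.520 |
| bi-Lipschitz | 0.040 | 0.110 | 0.173 | 0.229 | 1 |

Here Theorem 2 is fully explicit. Each $f_j$ and $g_j$ is a function of $x_1$ with variation at most $2$. Averaging over a window of length $\sqrt t$ shows that its modulus $\omega(\cdot,t)$ is at most $2\sqrt t$. In every dimension, a transport map of distortion $L$ therefore satisfies
$$P(|S(x)-x|>r)\ge1-2m_k-4k\sqrt{L^{k-1}r}.$$

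## 4 Conclusion

The joint-space reformulation of [1] recovers the distance in its transfer bound exactly when the encoder's Lipschitz constant outgrows the sharpness of the cost. At lower polynomial growth it computes one of a discrete sequence of larger divergences. We have identified these divergences and the worst-case loss in transfer that they cause.

## References

[1] T. Le, K. Nguyen, N. Ho, H. Bui, D. Phung. On deep domain adaptation: some theoretical understandings. arXiv:1811.06199.

[2] S. Ben-David et al. A theory of learning from different domains. *Machine Learning* 79, 2010.

[3] I. Tolstikhin, O. Bousquet, S. Gelly, B. Schölkopf. Wasserstein auto-encoders. ICLR 2018.

[4] G. Patrini et al. Sinkhorn autoencoders. arXiv:1810.01118.

[5] A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.

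[6] M. Beiglböck, G. Pammer, S. Schrott. Denseness of biadapted Monge mappings. arXiv:2210.15554, Theorem 1.1, credited there to Gangbo and Ambrosio.

[7] Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var.* 16, 2003.

[8] L. De Pascale, J. Louet, F. Santambrogio. The Monge problem with vanishing gradient penalization: vortices and asymptotic profile. arXiv:1407.7022.

[9] P. Pegon, D. Piazzoli, F. Santambrogio. Full characterization of optimal transport plans for concave costs. arXiv:1311.3406.

[10] R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. ICML 2020.

[11] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS 2022.

[12] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. ICML 2019.

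[13] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.

[14] J. Moser. On the volume elements on a manifold. *Trans. AMS* 120, 1965.

[15] D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *GAFA* 8, 1998.

[16] M. Hirsch. *Differential Topology*. Springer, 1976, Chapter 8.

---

# Supplementary Material

## A Background

Write $I=[0,1]^d$ and $x=(x_1,x')$. For a diffeomorphism $F$, put $F^*v=(v\circ F)|\det DF|$. Thus $F$ transports the density $F^*v$ to $v$. A diffeomorphism is *compactly supported* if it is the identity outside a compact set. Constants may depend on $d$. We use four standard facts.

**(F1) Gluing.** A continuous map on a convex set is $C$-Lipschitz if it is so on each member of a finite closed cover. Consider a homeomorphism of a convex set, and replace it on finitely many compact pieces with disjoint interiors by homeomorphisms with the same images and boundary values. Applying the first statement to the new map and to its inverse shows that its distortion is at most the *maximum* of the distortions involved.

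**(F2) Rearrangement along lines.** Let $u,v:I\to[1/B,B]$ be $B$-Lipschitz, with equal integrals on every segment crossing $I$ parallel to $e_i$. The increasing rearrangement along these segments transports $u$ to $v$ and has distortion at most $C(B)$. Indeed, it equals $N_v^{-1}\circ N_u$, where the bi-Lipschitz map $N_u$ replaces $x_i$ by $\int_0^{x_i}u$. It fixes the endpoints of each segment, and it is the identity on every segment on which $u=v$.

**(F3) Moser's theorem [14].** Let $U\subset\mathbb R^d$ be open and connected, and let $Y\subset U$ be compact. Let $u,v$ be smooth and positive, with $u-v$ supported in $Y$ and $\int(u-v)=0$. Then a compactly supported diffeomorphism of $U$ transports $u$ to $v$. If $u,v\ge1/B$ have $C^1$ norms at most $B$, its extension by the identity has distortion at most $C(U,Y,B)$.

To see the last bound, use a fixed partition of unity and fixed bump functions to split $u-v$ into mean-zero pieces supported in cubes inside $U$. Integrating one variable at a time gives a compactly supported field $\xi$ with $\operatorname{div}\xi=u-v$ and $\|\xi\|_{C^1}\le C\|u-v\|_{C^1}$. The required map is the time-one flow of $\xi/((1-t)u+tv)$.

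**(F4) Disc theorem [16].** Let $O$ be diffeomorphic to $\mathbb R^d$, with $d\ge2$. Let $e,e'$ be smooth embeddings into $O$ of a finite disjoint union of closed cubes, with the same orientation on each cube. Then $\Theta\circ e=e'$ for some compactly supported diffeomorphism $\Theta$ of $O$.

## B Lower bounds

**Proof of Proposition 1.** If $A$ is a Borel set of fixed points of $S$, injectivity gives $S^{-1}(A)=A$, so $Q(A)=P(A)$. Hence $p=q$ almost everywhere on the set of fixed points. ∎

**Proof of Theorem 2.** Put $A(t)=\{x:|S(x)-x|\le t\}$. The Lipschitz bound for the pair $x,S(x)$ gives $S(A(t))\subset A(Lt)$. For Lipschitz $\varphi:X\to[0,1]$, it follows that
$$\int_{A(t)}\varphi\,dP\le\int_{A(t)}\varphi\circ S\,dP+t\,\mathrm{Lip}(\varphi)\le\int_{A(Lt)}\varphi\,dQ+\eta+t\,\mathrm{Lip}(\varphi).$$
Approximate $f_j$ by $\varphi$ and use $f_j\,dQ=f_{j+1}\,dP$ to get
$$\int_{A(t)}f_j\,dP\le\int_{A(Lt)}f_{j+1}\,dP+\eta+\omega(f_j,t).$$
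Chaining these inequalities with $t=L^jr$ gives
$$P(A(r)\cap\{p\ge q\})\le\int f_k\,dP+k\eta+\sum_{j=0}^{k-1}\omega(f_j,L^jr).\tag{1}$$

If $l\ge2$, the lower Lipschitz bound gives $S^{-1}(A(t))\subset A(L't)$. Hence
$$\int_{A(t)}\varphi\,dQ\le\int_{A(L't)}\varphi\circ S\,dP+\eta\le\int_{A(L't)}\varphi\,dP+\eta+L't\,\mathrm{Lip}(\varphi).$$
Approximate $g_{j+1}$ by $\varphi$ and use $g_j\,dP=g_{j+1}\,dQ$ to get
$$\int_{A(t)}g_j\,dP\le\int_{A(L't)}g_{j+1}\,dP+\eta+\omega(g_{j+1},L't).$$
After $l-1$ steps, and using $\int g_{l-1}\,dP=\int g_l\,dQ$, we obtain
$$P(A(r)\cap\{p<q\})\le\int g_l\,dQ+(l-1)\eta+\sum_{j=1}^{l-1}\omega(g_j,L'^{\,j}r).\tag{2}$$
For $l=1$, (2) holds for any $S$. Add (1) and (2) and take complements. ∎

## C The construction

For positive densities $u,v$, define the *sweep* from the hyperplane $x_1=a$ by
$$E_a^{u,v}(x)=(s(x),x'),\qquad\int_a^{s(x)}v(t,x')\,dt=\int_a^{x_1}u(t,x')\,dt.$$
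It transports $u$ to $v$, and its inverse is $E_a^{v,u}$. It moves points by $O(|x_1-a|)$. We will build a map that is a sweep on many boxes of width at most $n^{-k}$. Throughout, $0<\delta<1/4$.

Call a pair $(u,v)$ *$B$-balanced* if the following hold:

- both functions are $B$-Lipschitz from $I$ to $[1/B,B]$;
- $u=v$ on $\partial I$;
- $\int_0^1(u-v)\,dx_2=0$ for all values of the other coordinates.

**Lemma 8 (slicing).** *Let $(u,v)$ be $B$-balanced and let $n\ge1$. There is a homeomorphism $T$ of $I$ that fixes $\partial I$ pointwise, transports $u$ to $v$, and has distortion at most $C(B,\delta)n$. It preserves each slab $a\le x_1\le a+1/n$ with $a\in\{0,1/n,\dots,1-1/n\}$. In that slab, $T(x)=E_a^{u,v}(x)$ whenever*
$$\int_a^{x_1}u(t,x')\,dt\le(1-\delta)\min\Big\{\int_a^{a+1/n}u(t,x')\,dt,\ \int_a^{a+1/n}v(t,x')\,dt\Big\}.\tag{3}$$
*The same holds for $T^{-1}$ with $u$ and $v$ exchanged.*

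*Proof.* Stretch a slab to $I$ by setting $\tilde u(t,x')=u(a+t/n,x')$, and define $\tilde v$ likewise. Let $\bar u(x'),\bar v(x')$ be their means in $t$, and put $m=\min(\bar u,\bar v)$. Fix a smooth probability density $\beta$ compactly supported in $(1-\delta,1)$. Define
$$u^\circ=m+(\bar u-m)\beta(t),\qquad v^\circ=m+(\bar v-m)\beta(t).$$

Let $F_u$ be the rearrangement along $e_1$ from $\tilde u$ to $u^\circ$, and let $F_v$ be that from $\tilde v$ to $v^\circ$. The difference $u^\circ-v^\circ=(\bar u-\bar v)\beta(t)$ has zero integral in $x_2$. So there is a rearrangement $R$ along $e_2$ from $u^\circ$ to $v^\circ$. By (F2), the map $\tilde T=F_v^{-1}RF_u$ transports $\tilde u$ to $\tilde v$ with distortion at most $C(B,\delta)$.

The map $R$ is the identity on $\partial I$ and on $\{t\le1-\delta\}$. The maps $F_u,F_v$ fix the faces $t=0,1$. They agree on the other faces, where $\tilde u=\tilde v$. Hence $\tilde T$ fixes $\partial I$.

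Condition (3) says that $F_u$ sends the stretched point into $\{t\le1-\delta\}$. In that region $u^\circ=v^\circ=m$, so $\tilde T=F_v^{-1}F_u$ is the sweep at that point. The same argument applies to the inverse. Undoing the stretch multiplies the distortion by at most $n$. Finally, glue the slabs by (F1). ∎

The next lemma replaces one sweep by many finer ones without changing its boundary values.

**Lemma 9 (refinement).** *For each $B\ge2$ there are $\varepsilon_0>0$ and $C$, depending on $B$ and $\delta$, with the following property. Let $u_0\ge v_0$ be constants in $[1/B,B]$. Let $u,v$ be smooth on $[0,2B^2]\times[0,1]^{d-1}$ and within $\varepsilon_0$ of $u_0,v_0$ in $C^2$. Put $E=E_0^{u,v}$ and $\kappa=(1-2\delta)v_0/u_0$.*

*Then, for every $n$, there is a homeomorphism $T:I\to E(I)$ that equals $E$ on $\partial I$, transports $u$ to $v$, and has distortion at most $Cn$. For every grid cube $z+[0,1/n]^d$ contained in $I_\delta=[\delta,1-\delta]^d$,*
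$$T=E_{z_1}^{u,v}\quad\text{on}\quad z+[0,\kappa/n]\times[0,1/n]^{d-1}.$$

*Proof.* Write $E=(s,x')$ and $\rho=u_0/v_0\in[1,B^2]$. By the implicit function theorem, $\|s-\rho x_1\|_{C^2(I)}=O(\varepsilon_0)$.

Choose a smooth $\chi_0:[0,1]\to[0,1]$ that vanishes near $0$ and $1$, equals $1$ near $[\delta,1-\delta]$, and satisfies $t\chi_0'(t)\le1/(2B^2)$. This is possible because $\int_0^\delta dt/t=\infty$. Put $\chi(x)=\prod_i\chi_0(x_i)$ and
$$G(x)=\big(\chi x_1+(1-\chi)s,\ x'\big).$$
For small $\varepsilon_0$, the $x_1$-derivative of its first component is
$$\chi+(1-\chi)\rho-(\rho-1)x_1\partial_1\chi+O(\varepsilon_0)\ge\tfrac14.$$
So $G:I\to E(I)$ is a diffeomorphism of bounded distortion. It equals $E$ near $\partial I$ and the identity near $I_\delta$. Hence $w_0=G^*v$ equals $u$ near $\partial I$ and $v$ near $I_\delta$, and $\int_Iw_0=\int_Iu$.

With $\beta$ as in Lemma 8, define
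$$w=u-\chi(u-v)+\beta(x_2)\int_0^1\chi(u-v)\,dx_2.$$
This function also equals $u$ near $\partial I$ and $v$ near $I_\delta$. It has the same $x_2$-integrals as $u$. Since $u-v\ge-2\varepsilon_0$, we have $w\ge\min(u,v)-2\varepsilon_0\|\beta\|_\infty\ge1/(2B)$ for small $\varepsilon_0$. Thus $(u,w)$ is $C$-balanced.

Both $w$ and $w_0$ are uniformly bounded in $C^1$ and bounded away from zero. Their difference has integral zero and is supported in a fixed compact subset of $(0,1)^d\setminus I_\delta$. This open set is connected because $d\ge2$. By (F3), a diffeomorphism $M$ of bounded distortion transports $w$ to $w_0$ and fixes $I_\delta\cup\partial I$ pointwise.

Let $T'$ be the map of Lemma 8 for $(u,w)$, and put $T=GMT'$. It has the stated boundary values, image density and distortion. On a grid cube in $I_\delta$ we have $w=v$ and $GM=\mathrm{id}$. For small $\varepsilon_0$ we have $(u_0+\varepsilon_0)\kappa\le(1-\delta)(v_0-\varepsilon_0)$, so (3) holds on the stated box. There $T'$ is the sweep, and it takes values in the same grid cube. So $T$ is the sweep as well. ∎

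We next reduce a general pair of densities to a balanced one.

**Lemma 10 (balanced coordinates).** *Under (A.1), there are diffeomorphisms $\phi,\psi:\mathbb R^d\to X$ and a finite union $W\subset(0,1)^d$ of closed cubes such that:*

- *$\phi=\psi$ on $W$, and $P(\phi(W))\ge1-\delta$;*
- *$\psi=S_0\phi$ outside a compact subset of $(0,1)^d$;*
- *$(\phi^*p,\psi^*q)$ is $B$-balanced on $I$ for some $B\ge2$.*

*Proof.* Fix a diffeomorphism $\phi_0:\mathbb R^d\to X$, and put $\hat u=\phi_0^*p$ and $\hat v=\phi_0^*q$. Take a cube of $\hat u$-mass greater than $1-\delta/2$ and subdivide it finely. Shrink each piece about its centre by the volume factor $1-\delta/2$. By convergence of Riemann sums, we get disjoint closed cubes $K_1,\dots,K_N$ with
$$\sum_i\int_{K_i}\hat u>1-\delta,\qquad\sum_i|K_i|\max_{K_i}\hat u<1,\qquad\sum_i|K_i|\max_{K_i}\hat v<1.\tag{4}$$

We now stack these cubes along $e_2$. Let $W=\bigcup_{i=1}^N(I+2ie_2)$, and let $A_i$ be the dilation and translation taking $I+2ie_2$ onto $K_i$. By (F4), we can modify $\phi_0$ and $S_0\phi_0$ on a compact set to get diffeomorphisms $\phi_1,\psi_1$ that both equal $\phi_0A_i$ on $I+2ie_2$. The probability densities $u_1=\phi_1^*p$ and $v_1=\psi_1^*q$ agree outside a compact set. Write $y$ for the coordinates other than $x_2$. By (4),
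$$\int\max\Big\{\int\mathbf 1_Wu_1\,dx_2,\ \int\mathbf 1_Wv_1\,dx_2\Big\}\,dy<1.\tag{5}$$

Let $\chi:\mathbb R^d\to(0,1]$ be smooth and equal to $1$ both near $W$ and outside a compact set. Then $e(y)=\int\chi(u_1-v_1)\,dx_2$ is smooth and compactly supported. Write $e_-=\max(-e,0)$. As $\chi\to\mathbf 1_W$ pointwise, dominated convergence shows that $\int\chi u_1+\int e_-$ tends to the left side of (5). Fix $\chi$ such that this sum is less than $1$.

Choose a smooth, compactly supported function $b(y)\ge e_-(y)$ with $\int b=1-\int\chi u_1$. With $\beta$ as before, set
$$u=\chi u_1+b(y)\beta(x_2),\qquad v=\chi v_1+(b+e)(y)\beta(x_2).$$
These are smooth positive probability densities, and $\int(u-v)\,dx_2=0$.

The differences $u-u_1$ and $v-v_1$ are compactly supported in the connected set $\mathbb R^d\setminus W$. By (F3), compactly supported diffeomorphisms $M_1,M_2$ of that set transport $u$ to $u_1$ and $v$ to $v_1$. Take $\phi=\phi_1M_1$ and $\psi=\psi_1M_2$. Finally, dilate and translate the coordinates so that all the compact sets above lie in $(0,1)^d$. ∎

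**Proof of Theorem 4(i).** Take $\phi,\psi,W,B$ from Lemma 10, and put $u=\phi^*p$ and $v=\psi^*q$. Let $T_1$ be the map of Lemma 8. We modify it inside each grid cube $J=z+[0,1/n]^d$ contained in $W$. Put
$$u_0=u(z),\qquad v_0=v(z),\qquad\sigma=\frac{\min(u_0,v_0)}{\max(u_0,v_0)},\qquad\kappa=(1-2\delta)\sigma.$$
All estimates below are uniform in $J$.

*Cubes with $u_0\ge v_0$.* For large $n$, condition (3) holds on $K=z+[0,\kappa/n]\times[0,1/n]^{d-1}$. Thus $T_1$ is a sweep on $K$, and $T_1(K)\subset J$. Call $K$ the cell of generation $1$. In general, a cell of generation $j$ is a box in $K$ with first side $(\kappa/n)^j$ and other sides $n^{-j}$, on which the current map is the sweep from the left face.

Let $\Lambda$ be the increasing diagonal affine map from $I$ onto a cell of generation $j<k$. Conjugation by $\Lambda$ turns sweeps for $(u,v)$ into sweeps for $(u\circ\Lambda,v\circ\Lambda)$. On the box of Lemma 9, these two functions are within $O(1/n)$ of $u_0,v_0$ in $C^2$. For large $n$, we may therefore replace the map on the cell by the conjugate of the map of Lemma 9.

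The replacement has the same image and boundary values. Its distortion is at most $C\kappa^{-j}n\le C(2B^2)^kn$. It creates cells of generation $j+1$, which fill a fraction at least $\kappa(1-3\delta)^d$ of their parent once $n\ge2/\delta$.

After $k-1$ rounds, the cells of generation $k$ have total volume at least $(1-3\delta)^{(d+1)k}\sigma^k|J|$. Their $u$-mass is therefore at least
$$(1-O(1/n))\,(1-3\delta)^{(d+1)k}\,\frac{\min(u_0,v_0)^k}{\max(u_0,v_0)^{k-1}}\,|J|.\tag{6}$$
Their points stay in $J$ and move by at most $B^2n^{-k}$.

*Cubes with $u_0<v_0$.* Apply the same procedure to $T_1^{-1}$, with $u$ and $v$ exchanged. The final cells have $v$-mass at least (6). Their preimages lie in $J$, have that same mass under $u$, and move by at most $B^2n^{-k}$.

*Assembling the map.* The modifications for $J$ have domain and range in $J$, so different cubes do not interfere. By (F1), the resulting homeomorphism $T_k$ of $I$ has distortion $O(n)$. It fixes $\partial I$ and transports $u$ to $v$.

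Extend $T_k$ by the identity and put $S=\psi T_k\phi^{-1}$. Then $S_\#P=Q$, and $S=S_0$ outside $\phi(I)$. Since $\phi$ and $\psi$ are bi-Lipschitz on $I$, (F1) shows that $S$ has distortion $O(n)$. Since $\phi=\psi$ on $W$, the map $S$ moves the $\phi$-images of the points counted in (6) by $O(n^{-k})$.

As $n\to\infty$, the sum of (6) over $J$ tends to $(1-3\delta)^{(d+1)k}$ times
$$\int_W\frac{\min(u,v)^k}{\max(u,v)^{k-1}}=\int_{\phi(W)}\frac{\min(p,q)^k}{\max(p,q)^{k-1}}\ \ge\ 1-D_{k,k}-\delta.$$
The inequality holds because the last integrand is at most $p$. Starting from a smaller $\delta$ gives the claim. ∎

For part (ii), we fold the surplus mass onto points that stay in place.

**Lemma 11 (folding).** *Under (A.1), there are a density $\tilde q$, a compact set $K$ with $P(K)\ge1-\delta$, and a Lipschitz map $F:X\to X$ with the following properties. The pair $(P,\tilde Q)$ satisfies (A.1), and $F_\#\tilde Q=Q$. On $K$,*
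$$F=\mathrm{id},\qquad(1-2\delta)\min(p,q)\le\tilde q\le\min(p,q).$$

*Proof.* Take a diffeomorphism $\phi_0:\mathbb R^d\to X$ such that $K=\phi_0(I)$ has $P(K)\ge1-\delta$. Replace the coordinate $x_1$ by
$$t=\int_0^{x_1}\phi_0^*q(s,x')\,ds\Big/\int_0^1\phi_0^*q(s,x')\,ds.$$
This identifies $X$ with an open set $O\supset[0,1]\times\mathbb R^{d-1}$, and $K$ with $I$. Let $u,v$ be the densities of $P,Q$ in these coordinates. Then $v$ depends only on $x'$.

Choose a smooth function $\tau$ on $I$ between $(1-2\delta)\min(1,u/v)$ and $(1-\delta)\min(1,u/v)$. For each $x'$, put $a=\int_0^1\tau\,dt$ and
$$\zeta_0(t)=\int_0^t\tau,\qquad\zeta_\pm(t)=\frac{1+a}2\pm\frac12\int_0^t(1-\tau).$$
The images of $[0,1]$ under $\zeta_0,\zeta_-,\zeta_+$ tile $[0,1]$. These maps are the inverse branches of a continuous zigzag $z(\cdot,x')$ that fixes $0$ and $1$. The zigzag preserves Lebesgue measure because $\zeta_0'+|\zeta_-'|+\zeta_+'=1$. It is jointly Lipschitz in $(t,x')$.

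To extend it, let $\pi$ be the nearest-point projection onto $[0,1]^{d-1}$, and put $\lambda=\max(0,1-|x'-\pi x'|)$. Define
$$Z(t,x')=\big(\lambda\,z(t/\lambda,\pi x'),\ x'\big)\quad\text{for }0<t<\lambda,$$
and let $Z$ be the identity elsewhere. Then $Z$ is Lipschitz, and it is the identity outside a compact subset of $O$. It preserves Lebesgue measure on each $t$-line, so it preserves $Q$.

By (F4), the embedding $(t,x')\mapsto(\zeta_0(t),x')$ of $I$ extends to a compactly supported diffeomorphism $\zeta$ of $O$. Put $\tilde Q=(\zeta^{-1})_\#Q$ and $F=Z\zeta$. Then $F_\#\tilde Q=Q$. On $I$ we have $F=\mathrm{id}$, and $\tilde Q$ has density $\tau v$. Back on $X$, the map $F$ is Lipschitz by (F1), and $\zeta^{-1}S_0$ verifies (A.1) for $(P,\tilde Q)$. ∎

**Proof of Theorem 4(ii).** Lemma 11 gives
$$D_{k,k}(P,\tilde Q)\le1-\int_K(\tilde q/p)^k\,dP\le D_{k,1}(P,Q)+(2k+1)\delta.$$
Let $\tilde S$ be the map of part (i) for $(P,\tilde Q)$, and put $S=F\tilde S$. Then $S$ is $O(n)$-Lipschitz and $S_\#P=Q$. For $x\in K$,
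$$|S(x)-x|=|F(\tilde S(x))-F(x)|\le\mathrm{Lip}(F)\,|\tilde S(x)-x|.$$
So $S$ moves points by $O(n^{-k})$ outside a set of mass at most $D_{k,1}(P,Q)+(2k+3)\delta$. Starting from a smaller $\delta$ gives the claim. ∎

## D Limits and selection

**Proof of Theorem 5.** Let $l=1$ for Lipschitz maps and $l=k$ for bi-Lipschitz maps. Let $\nu$ be the probability measure on $(0,\infty)$ with distribution function $\tanh(s/2)$. Then
$$\mathbb E_P\,c_\gamma(x,S(x))=\int P(|S(x)-x|>s/\gamma)\,d\nu(s).\tag{7}$$

Apply Theorem 2 with $r=s/\gamma$ and $L'=L$, and let $\epsilon_\gamma(s)$ be the sum of its $\omega$-terms. This sum does not depend on $S$. It tends to zero for each $s$, because $L^{k-1}/\gamma\to0$. By dominated convergence,
$$\mathbb E_P\,c_\gamma(x,S(x))+(2k-1)\eta\ \ge\ \int\max\{0,D_{k,l}-\epsilon_\gamma(s)\}\,d\nu(s)\ \longrightarrow\ D_{k,l}.$$
This is the lower bound for both the constrained and the penalized problem.

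For the upper bound, use Theorem 4 with $n=\lfloor L/C\rfloor$, which tends to infinity. The resulting map is admissible, and its cost is at most $D_{k,l}+\delta+\gamma Cn^{-k}/2$. The last term tends to zero because $L^k/\gamma\to\infty$, and $\delta$ is arbitrary. ∎

**Proof of Corollary 6.** Sufficiency is Theorem 5 with $k=1$. For necessity, suppose that $L\le b\gamma$ along a subsequence. Since $0<q<p$ on a set of positive measure, $\Delta=D_{2,1}-D_{1,1}$ is positive. Choose $s_0>0$ with $\omega(f_1,bs_0)\le\Delta/2$.

By Theorem 2, the integrand of (7) is at least $D_{1,1}-o(1)$ for every $s$. For $s\le s_0$, it is at least $D_{1,1}+\Delta/2-o(1)$. Both estimates are uniform in $S$. Along the subsequence, therefore,
$$\liminf V^{\rm bi}\ge\liminf V^{\rm Lip}\ge D_{1,1}+\tfrac12\Delta\tanh(s_0/2)>\mathrm{TV}(P,Q).$$

If $L=\gamma^{o(1)}$, the lower bound in the proof of Theorem 5 holds for every $k$. As $k\to\infty$, we have $D_{k,1}\to P(p>q)$ and $D_{k,k}\to P(p\ne q)$. ∎

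**Proof of Corollary 7.** (i) We have $\int\min(p,q)=1-\mathrm{TV}$ and $\int\max(p,q)=1+\mathrm{TV}$. Hölder's inequality gives
$$(1-\mathrm{TV})^k\le(1-D_{k,k})(1+\mathrm{TV})^{k-1}.$$
Hence $\mathrm{TV}\le D_{k,k}\le\Psi_k(\mathrm{TV})$. The family is finite, so by Theorem 5, $\hat H$ minimizes $D_{k,k}$ for all large $\gamma$. The claim follows because $\Psi_k$ is increasing.

(ii) We may assume $\varepsilon<\Psi_k(t)$. Let both domains be uniform on $(0,1)^d$, with label $\operatorname{sign}(x_2-\frac12)$. For a smooth positive density $q(x_1)$ on $[0,1]$, let $H_q$ be the increasing rearrangement in $x_1$ from the uniform density to $q$. It preserves labels, and (A.1) holds with $S_0=H_q$. The error set of a measurable hypothesis can be any measurable set, so $\sup_h\Delta R=\mathrm{TV}(P,Q)$.

Put $b=\Psi_k(t)-\varepsilon/2$. Choose $t'\in(0,t)$ with $\Psi_k(t')>b$, and let $\sigma=(1-t')/(1+t')$. Consider the step density equal to $\sigma$ on an interval of length $1/(1+\sigma)$ and to $1/\sigma$ elsewhere. It has $\mathrm{TV}=t'$ and $D_{k,k}=\Psi_k(t')$. A sufficiently close smooth approximation $q_1$ therefore has $\mathrm{TV}\le t$ and $D_{k,k}>b$.

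Let $q_2$ be a smooth positive density that equals $1$ on $[b,1]$ and puts mass at least $b-\varepsilon/4$ on $[0,\varepsilon/4]$. It has $D_{k,k}\le b$ and $\mathrm{TV}\ge b-\varepsilon/2=\Psi_k(t)-\varepsilon$. By Theorem 5, the minimizer over $\{H_{q_1},H_{q_2}\}$ is $H_{q_2}$ for all large $\gamma$. ∎
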